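\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cl}[1]{\mathcal{#1}}

\title{A Calibrated Zonotopic Mixture Filter for Detectable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zonotopic mixture specifies how often the noise falls in each of several zonotopes, but not where it falls inside them. The filter of Gonz\'alez, Cede\~no and Puig attaches weights to state enclosures under this model. These weights refer to a frozen data record, and we show that a union of weight near one can contain the actual state with probability near zero. For detectable linear systems, we derive a randomized filter that almost surely covers the state at a prescribed fraction $\beta$ of the instants of every sufficiently long horizon, however the noise is placed inside its zonotopes. If its bank grows without bound, even arbitrarily slowly, then under every stationary ergodic noise law its long-run average volume is at most the supremum of the Bayes volumes of the admissible laws with the same output statistics. For a start in steady state or from an independent initial density, this value is optimal in mean among all filters whose long-run coverage holds on an explicit bounded set of initial states. The volume result is asymptotic and comes with no rate. A second recursion, of fixed size, has coverage probability at least $\beta$ at each instant under nonanticipating noise.
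\end{abstract}

\section{Introduction}

A set-valued state estimate is judged by how often it contains the state and by how small it is. Bayesian filtering settles this trade-off when the noise density is known. Set-membership filtering needs only noise bounds and never loses the state \cite{alamo,combastel,scott}, but it cannot exchange a little coverage for a smaller set.

The zonotopic mixture model of Gonz\'alez, Cede\~no and Puig \cite{zmf} lies between the two. A mode is drawn with known probabilities, and the noise is then any point of the zonotope of that mode. Their main theorem introduces the zonotopic mixture filter (ZMF), which keeps one zonotope per mode history, removes falsified histories, and renormalizes the prior over the rest. Its coverage bound is computed with the data held fixed and the history drawn anew, whereas in operation the history generates the data. Its optimality property concerns the gain of one branch at one step. Its bank grows exponentially, and the merging scheme that limits the growth has no bound on the loss accumulated over time.

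Several neighboring methods attach probabilities to sets. The noise model is a random set in the sense of Dempster \cite{dempster}, and weighted boxes were propagated in \cite{nassreddine}. Degrees of belief of this kind are known not to be calibrated in general, and validity can be restored by fixing plausible sets of noise values in advance \cite{martinliu,martin}. Bounding the number of outliers in a window \cite{jaulin} works in the same spirit. Point estimation in Gaussian noise with randomly timed adversarial outliers is treated in \cite{chen}, and \cite{kousik} propagates specified densities on zonotopes. Conformal methods use recorded or revealed values of the quantity to be covered \cite{gibbs,weisman}, or substitute the particles of an assumed model for them \cite{su}. The nearest antecedent of our benchmark is the minimax denoiser of \cite{gemelos}, which competes against the worst source and channel compatible with the output law. That work concerns finite alphabets, invertible memoryless channels and noncausal point estimates.

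This paper keeps the noise model and the type of branch used in \cite{zmf} and changes the weights. They are adjusted by feedback so that their time averages agree with the mode probabilities and with stationarity. Neither the state nor the in-mode distribution is ever supplied to the filter. For detectable systems, we obtain the following results.
\begin{enumerate}[label=C\arabic*,leftmargin=*]
\item We derive the calibrated ZMF (Theorem~\ref{thm:main}). It covers the actual state with long-run frequency at least $\beta$ for every in-mode behavior, a property that ZMF unions of weight $\beta$ can lack (Proposition~\ref{prop:gap}). Under stationary ergodic noise, its average volume is asymptotically at most a value $V^\star$ if the bank grows without bound. A large enough bank of fixed size achieves $V^\star+\varepsilon$.
\item We prove the converse (Theorem~\ref{thm:converse}). For a start in steady state or from an independent density, no filter with long-run coverage on a specified set of initial states has a mean volume below $V^\star$ in the long run, even if it has unlimited memory and is tuned to the true noise law.
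\item We give a fixed-size filter with coverage at each instant under nonanticipating noise, a regret bound for every data record, and a steady-state lower bound for filters that guarantee coverage at each instant under arbitrary in-mode noise (Theorem~\ref{thm:instant}).
\end{enumerate}

Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:zmf} reviews the ZMF. The calibrated filter and the converse are in Section~\ref{sec:main}, and Section~\ref{sec:instant} treats single instants. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{System description and problem formulation}\label{sec:setup}

\subsection{Notation and preliminaries}

We write $\langle c,E\rangle=\{c+Es:\|s\|_\infty\le1\}$ for a zonotope, $\oplus$ for the Minkowski sum, and $\vol$ for Lebesgue measure. Unmarked norms are Euclidean. The symbol $\ind\{\cdot\}$ is an indicator, $\mathbf 1_i$ is the unit vector with index $i$, $\otimes$ is the tensor product, and $(x)_+=\max\{x,0\}$. All cubes in the state space are centered at the origin.

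\subsection{System model}

Let $u_t$ be a known deterministic input, and let
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
with nominal initial set $\cl X_1=\langle\bar x_1,E_1\rangle$. We combine the process and output modes of \cite{zmf} into one mode $a_t$ in a finite set $\cl M$. The modes are i.i.d.\ with a known positive probability vector $p$. The noise $\xi_t=(w_t,v_t)$ lies in a known zonotope $\cl Z_{a_t}$ with $n_g\ge1$ generators, some of which may be zero.

\begin{definition}[Scenarios]
A \emph{scenario of class $\mathsf A$} (arbitrary) is any joint law of $x_1$ and $(a_t,\xi_t)_{t\ge1}$ with these properties. In particular, $x_1$ and $\xi_t$ may depend on the whole mode sequence. The scenario is of \emph{class $\mathsf N$} (nonanticipating) if each $a_t$ is independent of $(x_1,a_{1:t-1},\xi_{1:t-1})$.
\end{definition}

We fix one of the two classes. The results of Section~\ref{sec:main} hold for either choice.

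Assume that $(A,C)$ is detectable, and choose $K$ such that $F=A-KC$ is Schur stable. Define an observer and its innovation by
\[
z_1=\bar x_1,\qquad \nu_t=y_t-Cz_t-Du_t,\qquad z_{t+1}=Az_t+Bu_t+K\nu_t.
\]
The records $y_{1:t}$ and $\nu_{1:t}$ determine each other. With $G=[I,-K]$ and $H=[0,I]$, the error $e_t=x_t-z_t$ satisfies
\begin{equation}\label{eq:err}
e_{t+1}=Fe_t+G\xi_t,\qquad \nu_t=Ce_t+H\xi_t.
\end{equation}
Let $\Omega_0$ be a cube containing every series $\sum_{k\ge0}F^kG\xi^k$ with $\xi^k\in\bigcup_a\cl Z_a$, together with its partial sums. Let $\Omega$ be a cube whose interior contains $\Omega_0\oplus F^k\langle0,E_1\rangle$ for all $k\ge0$. Then $e_t\in\Omega$ for all $t$ if $x_1\in\cl X_1$. If $x_1$ ranges over any other bounded set, then $e_t\in\Omega$ from a deterministic time onward.

Let $\cl P$ be the set of laws of stationary processes $(a_t,\xi_t)_{t\in\mathbb Z}$ with $\xi_t\in\cl Z_{a_t}$ and i.i.d.\ modes of law $p$. For class $\mathsf N$, we also require $a_0$ to be independent of $(a_t,\xi_t)_{t<0}$. The steady-state error and innovation are
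\[
\bar e_t=\sum_{k\ge0}F^kG\xi_{t-1-k}\in\Omega_0,\qquad \bar\nu_t=C\bar e_t+H\xi_t.
\]
For $P,P'\in\cl P$, we write $P'\sim P$ if the process $\bar\nu$ has the same law under both.

\subsection{Problem statement}

A \emph{filter} reports sets $\cl S_t$ that depend on $y_{1:t}$ and on a random seed independent of the scenario. The indicator $\ind\{x\in\cl S_t\}$ is assumed jointly measurable. Fix $\beta\in(0,1)$ and put $\delta=1-\beta$.

\begin{definition}[Reliability]
A filter is \emph{reliable on $\cl X$} if, in every scenario of the class with $x_1\in\cl X$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\ind\{x_t\in\cl S_t\}\ge\beta\quad\text{almost surely.}
\]
\end{definition}

A \emph{rule} is a measurable function $s(e,\bar\nu_{\le0})\in[0,1]$, read as the probability of reporting the error value $e$. The Bayes volume of $P\in\cl P$ and our benchmark are
\begin{equation}\label{eq:V}
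V(P)=\inf\Big\{\E_P\!\int s(e,\bar\nu_{\le0})\,de:\ \E_P\,s(\bar e_0,\bar\nu_{\le0})\ge\beta\Big\},
\qquad V^\star(P)=\sup_{P'\sim P}V(P').
\end{equation}
We consider two problems.
\begin{enumerate}[label=P\arabic*,leftmargin=*]
\item Construct one reliable filter whose average volume is as small as reliability allows under every ergodic $P\in\cl P$.
\item Guarantee coverage at each instant with a bank of fixed size, and quantify the volume this requires.
\end{enumerate}

\section{The zonotopic mixture filter}\label{sec:zmf}

The ZMF runs a zonotopic Kalman filter \cite{combastel} for each mode history $h$. A history survives as long as every measurement lies in its predicted output zonotope. Theorem~1 of \cite{zmf} makes three assertions.
\begin{enumerate}[label=(\roman*)]
\item A history consistent with the data survives, and its zonotope contains every state consistent with it.
\item The weights $\gamma(h)$ equal the prior conditioned on the set of survivors.
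\item The Kalman-type gain minimizes the weighted Frobenius radius of each updated zonotope.
\end{enumerate}
Corollary~1 of \cite{zmf} then fixes the data and draws a history from $\gamma$. The states consistent with that history lie in a chosen union of branches with probability at least the total weight of those branches. This is correct as stated, but it does not bound the probability of covering the state that produced the data.

\begin{proposition}\label{prop:gap}
For every $\varepsilon\in(0,\delta]$, there is a stable second-order system with zonotopic mixture noise for which the following holds in every scenario with $x_1\in\cl X_1$ and at every $t\ge2$. The ZMF with its optimal gain has a union of branches of weight above $\beta$ that contains $x_t$ with probability exactly $\varepsilon$. Every union of weight at least $\beta$ has area at least one, although a fixed set of zero area contains $x_t$ with probability $1-\varepsilon$.
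\end{proposition}

\begin{proof}
Take $A=0$, $C=[1,0]$, no input, and the single output mode $[-\frac14,\frac14]$. The process modes are the box $\cl W_0=[0,k+1]\times[-2,0]$, of probability $\varepsilon$, and the segments $\cl W_i=\{i\}\times[1,2]$ for $1\le i\le k$, each of probability $(1-\varepsilon)/k$. All generator matrices are diagonal.

Since $A=0$, the zonotope and the test of a branch at time $t$ depend only on its last process mode. Mode $0$ always passes the test, and at most one other mode does. The surviving branches that end in mode $0$ therefore share one zonotope and have total weight at least $\varepsilon/(\varepsilon+(1-\varepsilon)/k)$. Choose $k$ so that this exceeds $\max\{\beta,\delta\}$.

The gain of these branches is $[g,0]^\top$ with $g\in[0,1]$. Their zonotope is thus a box with second side $[-2,0]$ and width $(1-g)(k+1)+g/2\ge1/2$. It contains $x_t=w_{t-1}$ exactly when mode $0$ was drawn, and it is part of every union of weight at least $\beta$. The set $\bigcup_{i\ge1}\cl W_i$ gives the last claim.
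\end{proof}

In this example, mode $0$ receives a large weight at every instant although it rarely occurs. True posterior probabilities cannot behave in this way, because they average to the prior. The next section enforces that identity.

\section{The calibrated zonotopic mixture filter}\label{sec:main}

\subsection{Words and data consistency}

Time is divided into stages $j=1,2,\dots$. Stage $j$ consists of $j$ blocks of $j^3$ instants and ends at $T_j=\sum_{i\le j}i^4$. The average over its instants is denoted by $\av_j$.

The stage uses a window length $L=L_j$. Cutting every side of $[-1,1]^{n_g}$ into $L$ equal parts writes each $\cl Z_a$ as a union of $L^{n_g}$ smaller zonotopes. A \emph{letter} $b$ consists of a mode $a(b)$ and one of its pieces $\cl Z_b$. A \emph{word} is a string $h=(b_1,\dots,b_L)$ of letters. The number of words is $N_j=(|\cl M|L_j^{n_g})^{L_j}\ge L_j$. We require that
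\begin{equation}\label{eq:schedule}
L_j\text{ is nondecreasing},\qquad 1\le L_j\le j,\qquad N_j=O(j^{1/8}).
\end{equation}
The bank may therefore be eventually constant, or it may grow as slowly as desired.

Each word defines the zonotopes
\[
\cl E_1(h)=\Omega,\qquad \cl E_{k+1}(h)=F\cl E_k(h)\oplus G\cl Z_{b_k},\qquad \cl E(h)=\cl E_L(h).
\]
As in the ZMF, the word \emph{survives} at time $t$ if it passes the innovation tests
\begin{equation}\label{eq:test}
\nu_{t-L+k}\in C\cl E_k(h)\oplus H\cl Z_{b_k},\qquad k=1,\dots,L.
\end{equation}
If no word passes, all words are treated as survivors. Since $\cl E_k(h)\subseteq F^{k-1}\Omega\oplus\Omega_0$, all these zonotopes lie in one cube, whose volume $\bar v$ does not depend on $L$.

Within a stage, assign to each pair $(a_t,\xi_t)$ the first letter, in a fixed ordering, that has mode $a_t$ and contains $\xi_t$. The letters at times $t-L+1,\dots,t$ form the \emph{true word} $h_t$.

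Let $h^-$ and $h^+$ be the word $h$ without its last and first letter, respectively, and let $a(h)$ be its string of modes. Define
\[
\varphi(h)=\begin{bmatrix}\varphi'(h)\\ \mathbf 1_{h^-}-\mathbf 1_{h^+}\end{bmatrix},\qquad
\varphi'(h)=\begin{cases}\mathbf 1_{a(h)}-p^{\otimes L}&\text{for class }\mathsf A,\\
\mathbf 1_{h^-}\otimes(\mathbf 1_{a(b_L)}-p)&\text{for class }\mathsf N.\end{cases}
\]
Each of the two parts has at most $N_j$ coordinates, and $\|\varphi(h)\|\le2$. The first part expresses the law of the modes. The second expresses the overlap of consecutive windows. Both nearly average to zero along the true words.

\begin{lemma}\label{lem:typical}
In every scenario of the class, with probability at least $1-2jL_jN_je^{-j/2}$, the average of $\varphi(h_t)$ over each block of stage $j$ has norm at most $3L_j\sqrt{N_j}/j$.
\end{lemma}

\begin{proof}
Fix a block, a coordinate of $\varphi'$, and a residue class of $t$ modulo $L$. The corresponding terms, at most $j^3$ in number, are martingale differences in $[-1,1]$. For class $\mathsf A$, this holds because their windows are disjoint. For class $\mathsf N$, it holds because $a_t$ is independent of the past. By Azuma's inequality, their sum exceeds $j^2$ in modulus with probability at most $2e^{-j/2}$. Outside the union of these events, every coordinate of every block average of $\varphi'(h_t)$ is at most $L/j$ in modulus. The second part of $\varphi$ telescopes because $h_t^+=h_{t+1}^-$, so its block average has norm at most $\sqrt2/j^3$.
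\end{proof}

\subsection{Calibrated filter}

The filter carries a volume budget $c_j\ge0$, with $c_1=1$, and a multiplier $q$ that is reset to zero at the start of each stage. Its seed is a sequence $U_t$ of independent uniform variables on $[0,1]$.

\emph{Measurement update.} At time $t$ in stage $j$, put $c=c_j$ and give each word the price $\lambda_t(h)=q^\top\varphi(h)$. List the survivors whose price exceeds the lowest surviving price by at most one as $h^1,\dots,h^I$, with prices $\lambda^1\le\dots\le\lambda^I$. Set
\[
\psi^0=0,\qquad \psi^i=\min\big\{c,\ \vol\big(\cl E(h^1)\cup\dots\cup\cl E(h^i)\big)\big\},\qquad \psi_t=\psi^I.
\]
If $\psi_t<c$, let $\tau_t=\lambda^1+1$. Otherwise let $\tau_t=\lambda^r$, where $r\ge1$ is the first index with $\psi^r=c$. The weights are
\begin{equation}\label{eq:gamma}
\gamma_t(h^i)=\frac{\psi^i-\psi^{i-1}}{c}\quad(2\le i\le I),\qquad \gamma_t(h^1)=1-\sum_{i\ge2}\gamma_t(h^i),
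\end{equation}
where $0/0=0$, and all other words have weight zero. Put $\theta_t(h)=(\tau_t-\lambda_t(h))_+\in[0,1]$ for survivors and $\theta_t(h)=0$ otherwise. Report
\begin{equation}\label{eq:report}
\cl S_t=z_t+\bigcup\{\cl E(h):\theta_t(h)>U_t\},
\end{equation}
and record $m_t=1-\tau_t$ and $\bar\varphi_t=\sum_h\gamma_t(h)\varphi(h)$.

\emph{Block update.} After each block, add to $q$ the block average of $\bar\varphi_t$ divided by $\sqrt j$.

\emph{Stage update.} After the stage, let $\hat m_j$ be $\av_j(m_t)$ clipped to $[0,1]$, and set
\begin{equation}\label{eq:c}
\Delta_j=\hat m_j-\delta+j^{-1/4},\qquad c_{j+1}=\big(c_j+\Delta_j/\sqrt j\big)_+.
\end{equation}

The block update is a quadratic-potential scheme in the manner of Blackwell \cite{blackwell}. Matching a known latent distribution under set constraints is the transport view of incomplete models \cite{galichon}. The stage update resembles adaptive conformal inference \cite{gibbs}, with the computable quantity $m_t$ in place of an observed miss.

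\begin{theorem}[Calibrated zonotopic mixture filter]\label{thm:main}
Let $(A,C)$ be detectable, let \eqref{eq:schedule} hold, and let $\cl X$ be any bounded set. The following statements hold in every scenario of the chosen class with $x_1\in\cl X$.
\begin{enumerate}[label=(\roman*)]
\item From a deterministic time onward, the true word survives and $x_t\in z_t+\cl E(h_t)$. If $\cl X\subseteq\cl X_1$, this holds from $t=1$.
\item The weights $\gamma_t$ form a probability vector on the survivors, and $\|\av_j(\bar\varphi_t)\|_1\to0$ almost surely. In particular, the stage average of the total weight of the words ending in mode $a$ tends to $p(a)$.
\item There is a $T_\ast$, common to all these scenarios, such that for $T\ge T_\ast$,
\begin{equation}\label{eq:coverage}
\PP\Big\{\sum_{t\le T'}\ind\{x_t\in\cl S_t\}\ge\beta T'\ \text{ for all }T'\ge T\Big\}\ge1-\exp(-T^{1/6}).
\end{equation}
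Hence the filter is reliable on every bounded set.
\item For every ergodic $P\in\cl P$ and every $\varepsilon>0$, there is an $L_\ast$ such that, if the noise has law $P$ and $\lim_jL_j\ge L_\ast$, then
\begin{equation}\label{eq:volume}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\vol(\cl S_t)\le V^\star(P)+\varepsilon\quad\text{almost surely.}
\end{equation}
If $L_j\to\infty$, the same filter satisfies \eqref{eq:volume} with $\varepsilon=0$ for every ergodic $P\in\cl P$.
\end{enumerate}
\end{theorem}

The proof uses two further lemmas. Let $f_t$ be the mean of $\vol(\cl S_t)$ over $U_t$. The seed does not enter any update, so $f_t$, $\theta_t$, $q$ and $c_j$ are functions of the data.

\begin{lemma}\label{lem:balance}
For every data record and every stage,
\begin{align}
0\le j\|\av_j(\bar\varphi_t)\|^2-2\sqrt j\,\av_j(q^\top\bar\varphi_t)&\le4,\label{eq:potential}\\
\av_j(f_t)+c_j\av_j(m_t)&\le\av_j(\psi_t)+2c_j/\sqrt j.\label{eq:balance}
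\end{align}
Moreover, $\|q\|\le2\sqrt j$ during stage $j$, and $c_j\le\bar c$ for a constant $\bar c$ that depends only on $\delta$ and $\bar v$.
\end{lemma}

\begin{proof}
The multiplier receives $j$ increments of norm at most $2/\sqrt j$, and its final value is $\sqrt j\,\av_j(\bar\varphi_t)$. This gives the bound on $q$. Expanding the square of the final value, increment by increment, gives \eqref{eq:potential}.

Now fix $t$. Since $\theta_t(h^i)$ is nonincreasing in $i$,
\[
f_t=\sum_i\theta_t(h^i)\vol\Big(\cl E(h^i)\setminus\bigcup_{l<i}\cl E(h^l)\Big)=\sum_i(\tau_t-\lambda^i)(\psi^i-\psi^{i-1}).
\]
For the second equality, note that $\lambda^i<\tau_t$ implies $\psi^i<c$, so the increment is not truncated, while $\lambda^i>\tau_t$ implies $\psi^i=\psi^{i-1}=c$.

By \eqref{eq:gamma}, $c\gamma_t(h^1)=\psi^1+c-\psi_t$. Also, $\tau_t-\lambda^1=1$ whenever $c-\psi_t\ne0$. Thus $c\sum_i\gamma_t(h^i)(\tau_t-\lambda^i)=f_t+c-\psi_t$, which can be rewritten as
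\[
f_t+c\,m_t=\psi_t-c\,q^\top\bar\varphi_t.
\]
Inequality \eqref{eq:potential} implies $\av_j(q^\top\bar\varphi_t)\ge-2/\sqrt j$, and \eqref{eq:balance} follows.

If $c_j\ge2\bar v/\delta$, then \eqref{eq:balance} gives $\hat m_j\le\delta/2+2/\sqrt j$. In that case $\Delta_j\le0$ as soon as $2j^{-1/2}+j^{-1/4}\le\delta/2$. Since $|\Delta_j|\le2$ always holds, $c_j$ is bounded as claimed.
\end{proof}

Next, fix $P\in\cl P$. Choose a sequence $\chi_l$ of continuous, compactly supported functions of finitely many of the latest innovations, with $|\chi_l|\le1$, that is uniformly dense among such functions for each window length. With $\nu_t=0$ for $t\le0$, put
\[
d_j=\sum_{l\ge1}2^{-l}\big|\av_j\big(\chi_l(\nu_{\le t})\big)-\E_P\,\chi_l(\bar\nu_{\le0})\big|.
\]

\begin{lemma}\label{lem:limit}
For every $\varepsilon>0$, there is a $\kappa>0$ with the following property. Consider any stage, for any schedule and data record, in which some word passes \eqref{eq:test} at every instant. If $L_j\ge1/\kappa$, $\|\av_j(\bar\varphi_t)\|_1\le\kappa$ and $d_j\le\kappa$, then
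\[
\av_j(\psi_t)-c_j\delta\le V^\star(P)+\varepsilon.
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~B.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} If $e_{t-L+1}\in\Omega$, induction on \eqref{eq:err} gives $e_{t-L+k}\in\cl E_k(h_t)$ and \eqref{eq:test} for every $k\le L$. The claim follows from the choice of $\Omega$.

For the remaining parts, call stage $j$ \emph{regular} if $e_{t-L+1}\in\Omega$ at all its instants, the event of Lemma~\ref{lem:typical} occurs, and
\[
\av_j\big(\ind\{U_t\ge\theta_t(h_t)\}\big)\le\av_j\big(1-\theta_t(h_t)\big)+\frac1j,\qquad
\av_j(\vol(\cl S_t))\le\av_j(f_t)+\frac{\bar v}{j}.
\]
Conditionally on the initial state, modes and noise, Hoeffding's inequality bounds the failure probability of each displayed inequality by $e^{-2j^2}$. For all large $j$, uniformly over the scenarios, stage $j$ is therefore irregular with probability at most $e^{-j/3}$. Almost surely, only finitely many stages are irregular.

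The multiplier is constant on each block and has norm at most $2\sqrt j$. A regular stage thus satisfies
\begin{equation}\label{eq:trueprice}
|\av_j(\lambda_t(h_t))|\le\epsilon_j:=6L_j\sqrt{N_j/j}=O(j^{-5/16}).
\end{equation}
This bound holds however $q$ depends on the modes.

\emph{Part (ii).} The first claim follows from \eqref{eq:gamma} and $\psi_t\le c$. In a regular stage the true word survives, so
\[
q^\top\bar\varphi_t\le\lambda^1+1\le\lambda_t(h_t)+1.
\]
Then \eqref{eq:potential} and \eqref{eq:trueprice} give $j\|\av_j(\bar\varphi_t)\|^2\le2\sqrt j(1+\epsilon_j)+4$. There are at most $2N_j$ coordinates, so $\|\av_j(\bar\varphi_t)\|_1=O(j^{-3/16})$. The last claim follows by summing the coordinates of $\varphi'$ whose final mode is $a$.

\emph{Part (iii).} In a regular stage, $x_t\notin\cl S_t$ implies $U_t\ge\theta_t(h_t)$. Furthermore,
\[
0\le1-\theta_t(h_t)\le\min\{1,\ m_t+\lambda_t(h_t)\}.
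\]
Averaging and using \eqref{eq:trueprice}, we obtain
\begin{equation}\label{eq:certificate}
\av_j(\ind\{x_t\notin\cl S_t\})\le\hat m_j+\epsilon_j+1/j,\qquad \hat m_j\le\av_j(m_t)+\epsilon_j.
\end{equation}
By \eqref{eq:c}, every stage satisfies $\hat m_j\le\delta-j^{-1/4}+\sqrt j(c_{j+1}-c_j)$. Summation by parts gives $\sum_{j\le k}j^{9/2}(c_{j+1}-c_j)\le\bar ck^{9/2}$.

Let $j_0=\lceil T^{0.18}\rceil$. For large $T$, all stages after $j_0$ are regular with probability at least $1-\exp(-T^{1/6})$. On this event, take $T'\ge T$ and choose $k$ with $T_k\le T'<T_{k+1}$. Then $T_{j_0}=O(T^{0.9})=O(k^{9/2})$. The number of misses up to time $T'$ is at most
\[
T_{j_0}+(k+1)^4+\sum_{j\le k}j^4\Big(\hat m_j+\epsilon_j+\frac1j\Big)\le\delta T_k-\frac4{19}k^{19/4}+O(k^{75/16}).
\]
The constants do not depend on the scenario, and $75/16<19/4$. The right side is therefore at most $\delta T'$ once $T$ is large.

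\emph{Part (iv).} We first show that
\begin{equation}\label{eq:ergodic}
T_k^{-1}\sum_{j\le k}j^4d_j\to0\quad\text{almost surely.}
\end{equation}
It suffices to treat one function $\chi_l$. Since $\nu_t-\bar\nu_t=CF^{t-1}(e_1-\bar e_1)\to0$, uniform continuity allows us to replace $\nu$ by $\bar\nu$. Put $Y_t=\chi_l(\bar\nu_{\le t})-\E_P\chi_l(\bar\nu_{\le0})$ and $Y_t^{(i)}=i^{-1}(Y_t+\dots+Y_{t+i-1})$. Then
\[
j^4|\av_j(Y_t)|\le j^4\av_j\big(|Y_t^{(i)}|\big)+4i.
\]
By Birkhoff's theorem, $\limsup_kT_k^{-1}\sum_{j\le k}j^4|\av_j(Y_t)|\le\E|Y_0^{(i)}|$. The mean ergodic theorem shows that this bound tends to zero as $i\to\infty$, which proves \eqref{eq:ergodic}.

In regular stages, \eqref{eq:balance}, \eqref{eq:certificate} and $c_j\le\bar c$ give
\begin{equation}\label{eq:split}
\av_j(\vol(\cl S_t))\le\big[\av_j(\psi_t)-c_j\delta\big]-c_j\Delta_j+o(1).
\end{equation}
Take $L_\ast=1/\kappa$, with $\kappa$ from Lemma~\ref{lem:limit}. By part (ii) and \eqref{eq:ergodic}, the bracket is at most $V^\star(P)+\varepsilon$ except on stages that occupy a vanishing fraction of the time. On those stages it is at most $\bar v$.

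Squaring \eqref{eq:c} gives
\[
-c_j\Delta_j\le\tfrac12\sqrt j\,(c_j^2-c_{j+1}^2)+2/\sqrt j.
\]
Summation by parts then yields $-\sum_{j\le k}j^4c_j\Delta_j\le O(k^{9/2})=o(T_k)$. Multiplying \eqref{eq:split} by $j^4$ and summing proves \eqref{eq:volume} along the times $T_k$. The volumes are bounded and $T_{k+1}/T_k\to1$, so it holds along all times.
\end{proof}

\begin{remark}
Suppose that $x_1\in\cl X_1$ and that the union over all survivors is reported up to a time $T\ge T_\ast$. The updates do not change, and no miss occurs during that period. The event in \eqref{eq:coverage} then extends to every $T'\ge1$, with the same probability bound.
\end{remark}

\begin{remark}
The window $L_\ast$ may depend on $P$, and we prove no rate in \eqref{eq:volume}. The stage lengths were chosen to simplify the proof. The update also needs volumes of unions of zonotopes, which are costly in high dimension. As with Bayes-optimal level sets \cite{sadinle}, the report can be empty. Adding the point $z_t$ preserves both guarantees.
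\end{remark}

\subsection{Relation to the Bayes filter}

A reliable filter must cover the state under every law that could have produced the observed output statistics. This is the reason why \eqref{eq:volume} cannot be improved.

\begin{theorem}\label{thm:converse}
Let $(A,C)$ be detectable, let the noise have law $P\in\cl P$, and consider any filter, possibly designed with knowledge of $P$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The state $x_1$ is independent of the noise and has a density on $\cl X_1$. The filter is reliable on $\cl X_1\oplus2\Omega_0$.
\item The start is in steady state, that is, $x_1=\bar x_1+\bar e_1$. The filter satisfies $\liminf_TT^{-1}\sum_{t\le T}\PP\{x_t\in\cl S_t\}\ge\beta$ in every scenario of the class with $x_1\in\bar x_1+\Omega_0$.
\end{enumerate}
Then $\liminf_TT^{-1}\sum_{t\le T}\E\vol(\cl S_t)\ge V^\star(P)$.
\end{theorem}

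\begin{proof}
The proof is given in Appendix~C.
\end{proof}

\begin{corollary}\label{cor:optimal}
Let $(A,C)$ be detectable, let \eqref{eq:schedule} hold with $L_j\to\infty$, and let $P\in\cl P$ be ergodic. For either start in Theorem~\ref{thm:converse}, the average volume of the calibrated filter converges in $L^1$ to $V^\star(P)$. If all $P'\sim P$ give the same law to $(\bar e_0,\bar\nu_{\le0})$, the limit is the Bayes volume $V(P)$.
\end{corollary}

\begin{proof}
The average volume is bounded, so by Theorem~\ref{thm:main}(iv) the positive part of its difference from $V^\star(P)$ tends to zero in mean. By Theorem~\ref{thm:main}(iii) and Fatou's lemma, Theorem~\ref{thm:converse} applies. Hence the negative part also tends to zero in mean. The last claim follows from \eqref{eq:V}.
\end{proof}

\begin{remark}
If $\cl X_1\supseteq\bar x_1+\Omega_0$, case (b) includes every filter that is reliable on the nominal set $\cl X_1$, such as the exact set-membership filter and the full union of the ZMF. Some condition on the initial state is necessary. For $A=1/2$, $C=0$, $v_t=0$ and equiprobable point modes $w_t=\pm1/2$, the steady-state error is uniform on $[-1,1]$, so $V^\star=2\beta$. A filter that need only work from one known $x_1$ can report the finite reachable set, which has zero volume.
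\end{remark}

\section{Coverage at each instant}\label{sec:instant}

Theorem~\ref{thm:main} controls a frequency. We now turn to problem P2 and use a fixed bank indexed by mode strings $h=(a^1,\dots,a^L)\in\cl M^L$, with prior $\pi=p^{\otimes L}$ and smallest prior probability $\pi_{\min}$.

For $t\ge L$, let $\cl C_t(h)$ be the set of end points $e^L$ of sequences $e^1,\dots,e^L\in\Omega$ that satisfy \eqref{eq:err} with the innovations $\nu_{t-L+1:t}$ and some noises $\xi^k\in\cl Z_{a^k}$. This is a constrained zonotope \cite{scott}. Let $\Theta=\{\theta\in[0,1]^{\cl M^L}:\pi^\top\theta=\beta\}$. For $\theta\in\Theta$, the report and its mean volume are
\begin{equation}\label{eq:instant}
\cl S_t=z_t+\bigcup\{\cl C_t(h):\theta(h)>U_t\},\qquad
\Phi_t(\theta)=\int\max_h\theta(h)\,\ind\{e\in\cl C_t(h)\}\,de.
\end{equation}
For a steady-state start under $P$, put $V_L^\circ(P)=\min_{\theta\in\Theta}\E\Phi_t(\theta)$, which does not depend on $t\ge L$. It is nonincreasing in $L$, because prefixing a mode to $h$ can only shrink $\cl C_t(h)$.

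We learn $\theta$ by online submodular minimization \cite{hazan}, using $L$ interleaved copies to create a delay \cite{weinberger}. Fix an integer $n\ge1$ and put $\sigma=\vol(\Omega)\sqrt{2n/\pi_{\min}}$. Start with scores $o_t=0$ for $L\le t<2L$. At time $t$, order the strings by nondecreasing $o_t(h)/\pi(h)$, and let $g_t(h)$ be the volume that $\cl C_t(h)$ adds to the union of its predecessors. Set
\begin{equation}\label{eq:learn}
\theta_t=\arg\min_{\theta\in\Theta}\Big\{o_t^\top\theta+\frac\sigma2\sum_h\pi(h)\theta(h)^2\Big\},\qquad o_{t+L}=o_t+g_t.
\end{equation}

\begin{theorem}\label{thm:instant}
Let $(A,C)$ be detectable, and use \eqref{eq:instant} with $\theta=\theta_t$.
\begin{enumerate}[label=(\roman*)]
\item In every scenario of class $\mathsf N$ with $x_1\in\cl X_1$, we have $\PP\{x_t\in\cl S_t\}\ge\beta$ for all $t\ge L$. One score recursion serves all levels $\beta$, and the reports are nested in $\beta$. If a fixed $\theta\in\Theta$ is used instead, the coverage bound holds for class $\mathsf A$.
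\item For every data record and every $\theta\in\Theta$,
\[
\frac1{nL}\sum_{t=L}^{L+nL-1}\big[\Phi_t(\theta_t)-\Phi_t(\theta)\big]\le\vol(\Omega)\sqrt{\frac2{n\pi_{\min}}}.
\]
In steady state, the mean volume averaged over these instants exceeds $V_L^\circ(P)$ by at most this amount.
\item Suppose that a filter satisfies $\PP\{x_t\in\cl S_t\}\ge\beta$ at a given time $t$ in every scenario of class $\mathsf A$ with $x_1\in\bar x_1+\Omega$. In steady state under $P$, it has $\E\vol(\cl S_t)\ge V_t^\circ(P)\ge\lim_LV_L^\circ(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} The vector $\theta_t$ depends only on $y_{1:t-L}$. In class $\mathsf N$, it is therefore independent of $h=a_{t-L+1:t}$. Since $e_t\in\cl C_t(h)$, the coverage probability is at least $\E\theta_t(h)=\E\pi^\top\theta_t=\beta$. For fixed $\theta$, the same calculation applies in class $\mathsf A$.

The optimality conditions of \eqref{eq:learn} show that $\theta_t(h)$ equals $\tau-o_t(h)/(\sigma\pi(h))$ clipped to $[0,1]$, for a scalar $\tau$ that increases with $\beta$. The scores do not involve $\beta$, so the reports are nested.

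\emph{Part (ii).} By the last formula, $\theta_t$ is nonincreasing in the order that defines $g_t$. Hence $\Phi_t(\theta_t)=g_t^\top\theta_t$, while $\Phi_t(\theta)\ge g_t^\top\theta$ for every $\theta\in\Theta$.

We use the following bound \cite[Theorem~2.11]{shalev}. For $n$ convex $\Lambda$-Lipschitz losses, following the regularized leader with a $\sigma$-strongly convex regularizer has regret at most the range of the regularizer plus $n\Lambda^2/\sigma$. In the norm $(\sum_h\pi(h)\theta(h)^2)^{1/2}$, the linear losses $g_t^\top\theta$ admit $\Lambda^2=\vol(\Omega)^2/\pi_{\min}$, and the range is at most $\sigma/2$. Each of the $L$ copies thus has regret at most $\sigma$. Summing and dividing by $nL$ proves the claim.

\emph{Part (iii).} For $h\in\cl M^t$, let $\theta(h)$ be the infimum of the probability, over the seed, that $x_t\in\cl S_t$. The infimum is taken over $x_1\in\bar x_1+\Omega$ and all noises with modes $h$. Choosing a near-minimizer for each $h$ defines a scenario of class $\mathsf A$, so $\pi^\top\theta\ge\beta$.

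With window $L=t$, every point of $z_t+\cl C_t(h)$ is a state that can arise under $h$ with the observed data. It is therefore reported with probability at least $\theta(h)$. Fubini's theorem gives $\E\vol(\cl S_t)\ge\E\Phi_t(\theta)$, and scaling $\theta$ down into $\Theta$ completes the proof.
\end{proof}

\section{Analytical examples}\label{sec:examples}

\subsection{Example 1: a rare wide mode}

Consider the system of Proposition~\ref{prop:gap}, with $K=0$. The constant report $\bigcup_{i\ge1}\cl W_i$ is feasible in \eqref{eq:V} for every law, so $V^\star(P)=0$. With $L_j\to\infty$, the calibrated filter has long-run coverage at least $\beta$, and its average area tends to zero under every ergodic law. Every ZMF union of weight at least $\beta$ has area at least one, and the union of the branches ending in mode $0$ has coverage only $\varepsilon$.

\subsection{Example 2: a scalar system}

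Let $A=K=0$ and $C=1$, with no input and a single mode $w_t,v_t\in[-1,1]$. For $t\ge2$, the consistent states form an interval of length $\ell_t=2-|y_t|$.

If all noise variables are independent and uniform, then $\ell_t$ has density $\ell/2$ on $[0,2]$, and the posterior is uniform on the interval. The Bayes rule reports the interval when $\ell_t\le2\sqrt\beta$ and nothing otherwise. This rule has coverage $\beta$ under every $P'\sim P$, so
\[
V^\star(P)=V(P)=\int_0^{2\sqrt\beta}\frac{\ell^2}{2}\,d\ell=\tfrac43\beta^{3/2}.
\]
The calibrated filter thus matches the Bayes filter without knowing the density. In comparison, the ZMF reports length $2$, the exact set-membership filter has mean length $4/3$, and $V_L^\circ(P)=4\beta/3$ for $L\ge2$.

If instead $v_t=1$ and the $w_t$ are i.i.d., equal to $1$ with probability $\beta$ and to $-1$ otherwise, then $V^\star(P)=0$ while $V_L^\circ(P)=2\beta\delta$ for $L\ge2$. No constant factor therefore bounds the cost of coverage at each instant in terms of the cost of long-run coverage.

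\section{Conclusions}\label{sec:conclusions}

Renormalizing the prior over surviving mode histories does not give coverage probabilities for the actual state. For detectable systems, calibrating the weights by feedback gives a long-run coverage guarantee for arbitrary in-mode noise. Under stationary ergodic noise and the initial conditions of Theorem~\ref{thm:converse}, the same filter attains the least average volume compatible with that guarantee, using a bank that may grow arbitrarily slowly. Coverage at each instant is available from a fixed bank, at a cost that can be strictly larger. Convergence rates under mixing assumptions, and efficient implementations in high dimension, remain open.

\section*{Appendix A: Lagrangian form of the Bayes volume}

The next lemma is the Neyman--Pearson description of smallest prediction sets (compare \cite{sadinle}). For $P\in\cl P$ and $c\ge0$, define
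\[
R(P,c)=\inf_s\ \E_P\Big[\int s(e,\bar\nu_{\le0})\,de+c\big(1-s(\bar e_0,\bar\nu_{\le0})\big)\Big].
\]
Let $Q$ be the law of $\bar\nu_{\le0}$ and $\Gamma$ the law of $(\bar e_0,\bar\nu_{\le0})$. Let $\varpi$ be the density of the absolutely continuous part of $\Gamma$ with respect to $\vol\otimes Q$, and put
\[
r_c(\bar\nu_{\le0})=\int\min\{1,c\,\varpi(e,\bar\nu_{\le0})\}\,de\in[0,c].
\]

\begin{lemma}\label{lem:np}
We have $R(P,c)=\E_Pr_c$ and $V(P)=\sup_{c\ge0}[R(P,c)-c\delta]$. The infimum defining $R$ may be restricted to continuous, compactly supported rules that depend on $e$ and finitely many innovations.
\end{lemma}

\begin{proof}
The cost of a rule $s$ is at least $\iint[s+c(1-s)\varpi]\,de\,dQ\ge\E_Pr_c$. Equality holds for the indicator of the union of $\{c\varpi>1\}$ with a null set carrying the singular part of $\Gamma$. This rule can be taken to vanish for $e\notin\Omega_0$. The innovations range over a compact set, so the rule can be approximated in $L^1(\vol\otimes Q+\Gamma)$ by rules of the restricted kind.

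The inequality $R(P,c)-c\delta\le V(P)$ is immediate. As a function of the level, the Bayes volume is finite, convex and nondecreasing on $[0,1]$, so it has a subgradient $c\ge0$ at $\beta$. A rule with coverage $\beta'$ then has volume at least $V(P)+c(\beta'-\beta)$. For this $c$, we obtain $R(P,c)\ge V(P)+c\delta$.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:limit}}

Suppose that the claim fails for some $\varepsilon$. Then there is a sequence of stages, possibly from different records, along which
\[
L\to\infty,\qquad \|\av(\bar\varphi_t)\|_1\to0,\qquad d\to0,\qquad \av(\psi_t)-c\delta>V^\star(P)+\varepsilon.
\]
Here the stage index is omitted. The last inequality forces $c\le\bar v/\delta$, so we may assume that $c\to c_\infty$. We construct a law $P'\sim P$ from the weights of the filter.

\emph{Step 1: a stationary limit.} Let $\Sigma$ be the compact product space of sequences $(a_i,\xi_i)_{i\le0}$ with $\xi_i\in\cl Z_{a_i}$. For each word $h$, choose $\omega(h)\in\Sigma$ whose last $L$ entries are the modes and centers of its letters. Along a subsequence, the probability measures
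\[
\av\Big(\sum_h\gamma_t(h)\,\mathrm{Dirac}_{\omega(h)}\Big)
\]
converge weakly to a law $P'$ on $\Sigma$.

The second part of $\varphi$ shows that the laws of the entries at times $1-L,\dots,-1$ and at times $2-L,\dots,0$ differ by $o(1)$ in total variation. Testing against continuous functions of finitely many entries shows that $P'$ is shift invariant. It therefore extends to a two-sided stationary law.

For class $\mathsf A$, the first part of $\varphi$ shows in the same way that the modes are i.i.d.\ with law $p$. For class $\mathsf N$, it gives $\E_{P'}[\chi\cdot(\ind\{a_0=a\}-p(a))]=0$ for every mode $a$ and every continuous function $\chi$ of finitely many earlier entries. Thus $a_0$ has law $p$ and is independent of the past. In both cases $P'\in\cl P$.

\emph{Step 2: its output law.} The point $\bar e_{1-L}(\omega(h))$ lies in $\Omega_0\subseteq\cl E_1(h)$. By induction, $\bar e_{k-L}(\omega(h))\in\cl E_k(h)$, and $\bar\nu_{k-L}(\omega(h))$ lies in the set in \eqref{eq:test}. Each letter has diameter $O(1/L)$ and $F$ is Schur stable, so both sets have diameter $O(\|F^{k-1}\|+1/L)$. For each fixed $i\ge0$, it follows that
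\begin{equation}\label{eq:close}
\max_{e\in\cl E(h)}\|e-\bar e_0(\omega(h))\|\to0,\qquad \|\nu_{t-i}-\bar\nu_{-i}(\omega(h))\|\to0,
\end{equation}
uniformly over the instants $t$ and the words $h$ that survive at $t$. The maps $\bar e_0$ and $\bar\nu_{-i}$ are continuous on $\Sigma$. Hence
\[
\E_{P'}\chi_l(\bar\nu_{\le0})=\lim\av\big(\chi_l(\nu_{\le t})\big)=\E_P\chi_l(\bar\nu_{\le0})
\]
for every $l$, so $P'\sim P$.

\emph{Step 3: its Bayes cost.} At time $t$, choose disjoint sets $\cl D_i\subseteq\cl E(h^i)$ with $\vol(\cl D_i)=\psi^i-\psi^{i-1}$. This is possible because truncation does not increase the volume increments. By \eqref{eq:gamma}, $\vol(\cl D_i)\le c\gamma_t(h^i)$.

Let $s$ be a rule of the restricted kind in Lemma~\ref{lem:np}. Integrating $1=s+(1-s)$ over $\bigcup_i\cl D_i$ gives
\[
\psi_t\le\int s(e,\nu_{\le t})\,de+c\sum_h\gamma_t(h)\max_{e\in\cl E(h)}\big(1-s(e,\nu_{\le t})\big).
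\]
By \eqref{eq:close}, uniform continuity and weak convergence, the stage average of the right side tends to the cost of $s$ under $P'$ with multiplier $c_\infty$. Taking the infimum over $s$ and using Lemma~\ref{lem:np}, we find
\[
\limsup\av(\psi_t)\le R(P',c_\infty)\le V(P')+c_\infty\delta\le V^\star(P)+c_\infty\delta.
\]
This contradicts the choice of the stages. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:converse}}

Put $\zeta=x_1-\bar x_1-\bar e_1$. By \eqref{eq:err},
\begin{equation}\label{eq:transient}
e_t=\bar e_t+F^{t-1}\zeta,\qquad \nu_t=\bar\nu_t+CF^{t-1}\zeta.
\end{equation}
Both $\cl S_t$ and $z_t$ are therefore determined by $\cl G_t$, the $\sigma$-field generated by $\bar\nu_{\le t}$, $\zeta$ and the seed.

Fix $P'\sim P$ and $c\ge0$. Define a second scenario, with expectation $\E_0$, in which the noise has law $P'$, the vector $\zeta$ is independent of the noise, and $x_1=\bar x_1+\bar e_1+\zeta$. In case (a), let $\zeta$ be uniform on $\langle0,E_1\rangle\oplus\Omega_0$. In case (b), let $\zeta=0$. This scenario belongs to the class and satisfies \eqref{eq:transient}. Its initial state lies in the set on which coverage is assumed.

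The actual law of $(\bar\nu,\zeta)$ has a density $\rho$ with respect to its law in the second scenario. In case (b), $\rho=1$. In case (a), the laws of $\bar\nu$ agree, and the actual conditional law of $\zeta$ given the noise has a density supported in $\langle0,E_1\rangle\oplus\Omega_0$. Consequently, $\E\vol(\cl S_t)=\E_0[\rho\vol(\cl S_t)]$. We also have
\begin{equation}\label{eq:weighted}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E_0\big[\rho\,\ind\{x_t\notin\cl S_t\}\big]\le\delta.
\end{equation}
This is the hypothesis in case (b). In case (a), it follows from reliability and the reverse Fatou lemma.

Let $\varpi$ and $r_c$ be as in Appendix~A for the law $P'$, and put
\[
J_t=\min\{\vol(\cl S_t),c\}+c\,\ind\{x_t\notin\cl S_t\}-r_c(\bar\nu_{\le t}).
\]
We claim that $\E_0[J_t\mid\cl G_t]\ge0$. If $\vol(\cl S_t)\ge c$, this follows from $r_c\le c$. Otherwise, note that in the second scenario the conditional law of $\bar e_t$ given $\cl G_t$ dominates $\varpi(e,\bar\nu_{\le t})\,de$. With $\cl S=\cl S_t-z_t-F^{t-1}\zeta$, the first two terms of $J_t$ then have conditional mean at least
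\[
\int_{\cl S}de+\int_{\cl S^{\mathrm c}}c\,\varpi(e,\bar\nu_{\le t})\,de\ge r_c(\bar\nu_{\le t}).
\]

By martingale convergence, $\rho_t=\E_0[\rho\mid\cl G_t]$ tends to $\rho$ in $L^1$. Since $|J_t|\le2c$ and $\E_0[\rho_tJ_t]\ge0$, we obtain $\E_0[\rho J_t]\ge-o(1)$. The process $\bar\nu$ has the same stationary law in both scenarios, so $\E_0[\rho\,r_c(\bar\nu_{\le t})]=R(P',c)$. Therefore
\[
\E\vol(\cl S_t)\ge R(P',c)-c\,\E_0\big[\rho\,\ind\{x_t\notin\cl S_t\}\big]-o(1).
\]
Average over $t$ and apply \eqref{eq:weighted}. Taking the supremum over $c$ by Lemma~\ref{lem:np}, and then over $P'\sim P$, gives the result. \qed

\end{document}
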